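# Tight Complexity of Nonconvex Minimax Machine Learning with One Adversary per Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Wasserstein-robust training, every sample has its own adversary. The objective is an average of $n$ strongly concave maximization problems that share a nonconvex model parameter. Chen, Ma and Zhou trained such a model by single-loop alternating gradient-descent-ascent with momentum, using full gradients, and suggested developing a stochastic variant. We determine how much sampling can save on this class of problems. For condition number $\kappa$ and small accuracy $\epsilon$, the optimal number of sample gradients is
$$\widetilde\Theta\big(\min\{n\sqrt\kappa,\ \sqrt n\,\kappa\}\,\epsilon^{-2}\big).$$
The upper bound allows nonsmooth convex regularizers, and the lower bound holds for all randomized algorithms. Thus sampling helps only when $n>\kappa$. We also prove that the gain requires an inner loop. A method that samples uniformly and spends at most $c\sqrt\kappa/\log(32n)$ gradients on each draw needs $\Omega(n\sqrt\kappa\,\epsilon^{-2})$ gradients, as many as full-batch training, whatever momentum, variance reduction or warm start it uses.

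**Index Terms:** Minimax optimization, adversarial training, proximal gradient, momentum, lower bound.

## I. Introduction

Robust learning is a major source of nonconvex minimax problems. In the Wasserstein robustness model (WRM) [2], a learner chooses a model, and an adversary perturbs each training sample at a quadratic cost. If the loss is smooth and the cost is large enough, the adversary's problem is strongly concave. Chen, Ma and Zhou [1] proposed proximal alternating gradient-descent-ascent with momentum (proximal-AltGDAm) for regularized nonconvex-strongly-concave problems. It alternates a heavy-ball descent step with a single Nesterov ascent step. They tested it on a regularized WRM, computing every gradient over all $60{,}000$ samples, and named a stochastic variant as a way to lower the cost.

The problem in that experiment has a structure that the theory of finite-sum minimax optimization does not capture. In that theory, all samples share one maximization variable [8], [11], [12], so work on any sample improves the adversary for all of them. In WRM, the $i$-th adversarial example appears only in the $i$-th loss, and it advances only when that sample is visited. One can solve for it afresh at each visit, as in [2], [3], or store it and improve it a little at each visit, as in [4]. The second option is the natural stochastic form of a single-loop algorithm. This leads to the following question.

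*When every sample has its own adversary, how much can sampling save over full gradients, and can a single-loop algorithm obtain the saving?*

### A. Our Contribution

We answer both parts up to logarithmic factors. Let $L$ be the smoothness constant of each sample loss and $\Delta$ the initial objective gap.

First, for $n\ge\kappa$, we give an algorithm that finds an $\epsilon$-critical point with $\widetilde{\mathcal O}(n\sqrt\kappa+\sqrt n\,\kappa L\Delta\epsilon^{-2})$ sample gradients (Theorem 1). It improves on the earlier upper bounds in Table I by a factor $\min\{\sqrt{n/\kappa},\sqrt\kappa\}$.

Second, we prove that every randomized algorithm needs $\Omega(\min\{n\sqrt\kappa,\sqrt n\,\kappa\}L\Delta\epsilon^{-2})$ sample gradients (Theorem 2). Hence full-batch training is optimal for $n\le\kappa$, and our algorithm is optimal for $n\ge\kappa$. For $n\le\kappa$ this cost exceeds the optimal cost for a shared adversary [11], [12] by a factor $n^{1/4}$.

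Third, once $\sqrt\kappa$ exceeds a constant multiple of $\log n$, single-loop methods with uniform or shuffled minibatches gain nothing from sampling (Theorem 3). The number of gradients that must be spent on each draw to obtain a gain is $\widetilde\Theta(\sqrt\kappa)$.

**Table I.** Number of sample gradients for problem (P) below, as a multiple of $L\Delta\epsilon^{-2}$, ignoring logarithms. Appendix H derives the entries for earlier work.

| | Uses sampling | Bound | Complexity |
|---|:-:|:-:|:-:|
| Proximal-AltGDAm, as reported in [1] | × | upper | $n\kappa^{11/6}$ |
| Accelerated methods [7], [8], [10] | × | upper | $n\sqrt\kappa$ |
| Shared-adversary methods [8], [11], [12] | ✓ | upper | $n^{5/4}\sqrt\kappa$ |
| PAGE [14], [15] with inner solves | ✓ | upper | $\sqrt n\,\kappa^{3/2}$ |
| Special cases [13] and [8], [9] | | lower | $\sqrt n$ and $\sqrt\kappa$ |
| **This work, all algorithms** | ✓ | **tight** | $\min\{n\sqrt\kappa,\sqrt n\,\kappa\}$ |
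| **This work, short inner loops** | ✓ | **tight** | $n\sqrt\kappa$ |

### B. Other Related Work

**Finite-sum minimax optimization:** For a shared adversary and mean-squared smoothness, the complexity is $\widetilde\Theta(n+\min\{\sqrt n\,\kappa,n^{3/4}\sqrt\kappa\}L\Delta\epsilon^{-2})$. Zhou [11] proved this for zero-respecting algorithms, and Peng, Tang and Jia [12] for all randomized algorithms. These are the closest results to ours. Their hard instances distribute the edges of one shared dual path among the samples, which is impossible when the dual variables are private. Single-loop methods that sample blocks of inner variables have been analyzed for bilevel problems, for example in [18].

**Variance reduction:** Our descent step uses the PAGE estimator [14], a loopless form of SARAH [16]. Its analysis adapts the Lyapunov function that Condat and Richtárik [15] introduced for weakly convex sums. We add the regularizer, inexact gradients, and an initialization that controls the starting value of this function.

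**Lower-bound techniques:** Dual paths with a diagonal correction come from [8], [9]. Random rotations and flat zones come from [20], [21]. Flat zones that widen with the norm of the query, and a public bilinear coupling, are used in [12]. The $\sqrt n$ lower bound for minimizing individually smooth sums is due to [13]. Our construction runs $n$ private paths in parallel and joins their outputs by a majority gate.

## II. Problem Formulation and Preliminaries

We study the problem
$$\min_{x\in\mathbb R^m}\ \max_{y_1,\dots,y_n\in\mathbb R^{m'}}\ \frac1n\sum_{i=1}^n\big[f_i(x,y_i)-h_i(y_i)\big]+g(x).\tag{P}$$
The experiment of [1] has this form, with an $\ell_1$ penalty as $h_i$ and weight decay as $g$. Define
$$\Phi_i(x)=\max_y\,\{f_i(x,y)-h_i(y)\},\qquad \Phi=\frac1n\sum_i\Phi_i,\qquad F=\Phi+g,$$
and let $y_i^*(x)$ be the maximizer. We impose conditions like those of [1] on each sample.

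**Assumption 1.** Problem (P) satisfies the following.

1. Each $f_i$ is $L$-smooth on $\mathbb R^m\times\mathbb R^{m'}$ and $\mu$-strongly concave in $y$. We write $\kappa=L/\mu>1$.
2. The functions $g,h_i$ are proper, closed and convex, and each $\operatorname{dom}h_i$ has diameter at most $R$.
3. We are given points $y_i^{\rm in}\in\operatorname{dom}h_i$ and a point $x^{\rm in}$ with $F(x^{\rm in})-\inf F\le\Delta$.

A *query* $(i,x,y)$ returns $f_i(x,y)$ and $\nabla f_i(x,y)$. The regularizers are known to the algorithm. Our algorithms use $\mathcal O(1)$ proximal mappings per query.

A point $x$ is *$\epsilon$-critical* if $\operatorname{dist}(\mathbf 0,\partial F(x))\le\epsilon$, where $\partial F=\nabla\Phi+\partial g$. This implies the proximal-gradient criterion of [1] for every stepsize, and the two criteria agree when $g=0$. The notation $\widetilde{\mathcal O}$ hides polylogarithmic factors in $n$, $\kappa$, $LR/\epsilon$ and $L\Delta/\epsilon^2$.

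By [5], [6], each $\Phi_i$ is $L(1+\kappa)$-smooth, with $\nabla\Phi_i(x)=\nabla_1f_i(x,y_i^*(x))$. We need a finer inequality, which has one factor of $\kappa$ where smoothness alone gives two.

**Proposition 1.** *Under Assumption 1, each $\Phi_i+\frac L2\|\cdot\|^2$ is convex, and for all $x,x'$,*
$$\|\nabla\Phi_i(x')-\nabla\Phi_i(x)\|^2\le\kappa L\Big(\langle\nabla\Phi_i(x')-\nabla\Phi_i(x),x'-x\rangle+2L\|x'-x\|^2\Big).\tag1$$

## III. Proximal Descent with Sampled Momentum Ascent

We keep the Nesterov ascent step of proximal-AltGDAm, but repeat it on one sample before moving to the next. For an $\ell$-smooth, $\mu$-strongly concave function $\psi$ and a regularizer $h$, put $q=\ell/\mu$ and $\gamma=\frac{\sqrt q-1}{\sqrt q+1}$.

**(Momentum ascent):**
$$\begin{aligned}
y^{-1}=y^0&=\mathrm{prox}_{h/\ell}\big(y^{\rm in}+\nabla\psi(y^{\rm in})/\ell\big),\\
\widetilde y^k&=y^k+\gamma(y^k-y^{k-1}),\\
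y^{k+1}&=\mathrm{prox}_{h/\ell}\big(\widetilde y^k+\nabla\psi(\widetilde y^k)/\ell\big).
\end{aligned}\tag2$$

**Lemma 1.** *Suppose $\operatorname{dom}h$ has diameter at most $R$ and contains $y^{\rm in}$. If each gradient in (2) has error at most $\nu$, then the maximizer $y^*$ of $\psi-h$ satisfies*
$$\|y^k-y^*\|\le2\sqrt q\,R\,e^{-k/(2\sqrt q)}+6\sqrt q\,\nu/\mu .$$

Given $\delta>0$, run (2) on $f_i(x,\cdot)-h_i$ from $y_i^{\rm in}$ for $k_\delta=\lceil2\sqrt\kappa\log(1+2\sqrt\kappa LR/\delta)\rceil$ steps. Set
$$D_i(x)=\nabla_1f_i(x,y^{k_\delta}),\qquad D=\frac1n\sum_iD_i .$$
Evaluating $D_i(x)$ costs $k_\delta+2$ queries, and $\|D_i(x)-\nabla\Phi_i(x)\|\le\delta$ by Lemma 1. Since the starting point is fixed, $D_i$ is a deterministic function of $x$. This prevents the inner errors from accumulating in the gradient estimator.

We initialize with one full-batch proximal-point step. Such steps are standard [7], [8], [10]. We include a proof of the form that we need.

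**Proposition 2.** *Let Assumption 1 hold, and let $F(c)-\inf F\le\Delta$. With $\widetilde{\mathcal O}(n\sqrt\kappa)$ queries, a deterministic procedure returns a point $c^+$ and reports one of the following.*

*(a) The point $c^+$ is $\epsilon$-critical.*

*(b) We have $F(c^+)\le F(c)-\frac{3\epsilon^2}{64L}$ and $\max\{\operatorname{dist}(\mathbf 0,\partial F(c^+))^2,\epsilon^2\}\le22L\Delta$.*

**Algorithm 1** (Proximal descent with sampled momentum ascent, for $n\ge\kappa$).

> **Parameters:** $\eta=\dfrac1{48L\sqrt{n\kappa}}$, $\ \delta=\dfrac{\epsilon}{35\sqrt{n\kappa}}$, $\ T=\Big\lceil\dfrac{28\Delta}{\eta\epsilon^2}\Big\rceil$.
>
> Apply Proposition 2 at $c=x^{\rm in}$. In case (a), return $c^+$. Otherwise set $x_0=c^+$ and $v_0=D(x_0)$.
>
> **For** $t=0,\dots,T-1$:
> 1. Set $x_{t+1}=\mathrm{prox}_{\eta g}(x_t-\eta v_t)$.
> 2. With probability $1/n$, set $v_{t+1}=D(x_{t+1})$. Otherwise draw $i$ uniformly and set $v_{t+1}=v_t+D_i(x_{t+1})-D_i(x_t)$.
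>
> **Output:** a uniformly random point among $x_1,\dots,x_T$.

## IV. Convergence and Computation Complexity

The usual analysis of PAGE bounds the variance of a gradient difference by $\mathcal O(\kappa^2L^2)\|x_{t+1}-x_t\|^2$. This forces $\eta=\mathcal O(1/(L\kappa\sqrt n))$. By (1), however, the variance is large only when the step meets positive curvature, and positive curvature shortens the next step. We track both effects in one Lyapunov function. Let
$$G_t=(x_t-x_{t+1})/\eta,\qquad \xi_{t+1}=G_t-v_t\in\partial g(x_{t+1}),\qquad e_t=v_t-D(x_t).$$
Choose $\xi_0\in\partial g(x_0)$ to minimize $\|\nabla\Phi(x_0)+\xi_0\|$, and define
$$H_t=F(x_t)-\inf F+4\eta n\|e_t\|^2+\frac1{288L}\|v_t+\xi_t\|^2 .$$
We write $\mathbb E_t$ for expectation given the history up to $(x_t,v_t)$.

**Proposition 3.** *Let Assumption 1 hold with $n\ge\kappa$. The iterates of Algorithm 1 satisfy*
$$\mathbb E_tH_{t+1}\le H_t-\eta\Big(\tfrac14\|G_t\|^2+\|e_t\|^2\Big)+82\,\eta n\kappa\,\delta^2 .\tag3$$

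At an arbitrary starting point, the last term of $H_0$ can be of order $\kappa\Delta$, which would erase the gain. Proposition 2(b) reduces it to at most $\Delta$. Summing (3) then gives the upper bound.

**Theorem 1 (Upper bound).** *Let Assumption 1 hold.*

1. *Repeating the step of Proposition 2 finds an $\epsilon$-critical point with $\widetilde{\mathcal O}(n\sqrt\kappa(1+L\Delta\epsilon^{-2}))$ queries.*
2. *If $n\ge\kappa$, the output $\widehat x$ of Algorithm 1 satisfies $\mathbb E\operatorname{dist}(\mathbf 0,\partial F(\widehat x))^2\le\epsilon^2$. Its expected number of queries is $\widetilde{\mathcal O}(n\sqrt\kappa+\sqrt n\,\kappa L\Delta\epsilon^{-2})$.*

## V. Lower Bounds

In this section an algorithm may be randomized, may query arbitrary points, and has unlimited memory. It must be defined in every dimension. The symbols $c,C$ denote positive absolute constants.

**Theorem 2 (All algorithms).** *Let $\kappa\ge C$ and $L\Delta\epsilon^{-2}\ge C\max\{1,\sqrt{n/\kappa}\}$. Suppose an algorithm makes at most*
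$$c\min\{n\sqrt\kappa,\sqrt n\,\kappa\}\,L\Delta\epsilon^{-2}$$
*queries. Then there is an instance satisfying Assumption 1 on which its output is $\epsilon$-critical with probability at most $1/16$. In this instance $g=0$, each $h_i$ is the indicator of a ball, and $R=\mathcal O(\kappa n^{1/4}\sqrt{\Delta/L})$.*

To address single-loop methods, we restrict only the order in which samples are visited.

**Definition 1.** A *$K$-step sampling method* works in rounds. In each round it obtains a batch of indices and makes $K$ queries to each member, in any order and at any points. The batches follow one of two rules.

- *Uniform sampling:* the method chooses a size in $\{1,\dots,n\}$, possibly adaptively, and receives a fresh uniformly random subset of that size.
- *Shuffling:* the rounds are grouped into epochs, and the batches in each epoch partition $\{1,\dots,n\}$.

Minibatch proximal-AltGDAm with stored adversarial examples is a $2$-step sampling method. Adding variance reduction with periodic full passes keeps $K=\mathcal O(1)$, after padding with dummy queries.

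**Theorem 3 (Short inner loops).** *Let $\kappa\ge C$, $L\Delta\epsilon^{-2}\ge C$ and $1\le K\le c\sqrt\kappa/\log(32n)$. Suppose a $K$-step sampling method makes at most $c\,n\sqrt\kappa\,L\Delta\epsilon^{-2}$ queries. Then there is an instance of the kind in Theorem 2 on which its output is $\epsilon$-critical with probability at most $1/8$.*

Markov's inequality turns Theorem 1 into a guarantee with a fixed budget and success probability $2/3$. The full-batch method is a $K$-step sampling method for every $K$. After padding, Algorithm 1 is one with $K=2k_\delta+4$. The three theorems therefore combine as follows.

**Corollary 1.** *For the parameters of Theorem 2, the optimal query complexity of (P) is*
$$\widetilde\Theta\big(\min\{n\sqrt\kappa,\sqrt n\,\kappa\}L\Delta\epsilon^{-2}\big).$$
*It is attained by a $K$-step sampling method with $K=\widetilde{\mathcal O}(\sqrt\kappa)$. For $1\le K\le c\sqrt\kappa/\log(32n)$, the optimal complexity of $K$-step sampling methods is $\widetilde\Theta(n\sqrt\kappa L\Delta\epsilon^{-2})$.*

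**The hard instance.** Both lower bounds use one construction with $J$ layers. In layer $j$, a model coordinate $u_j$ is sent to every sample. Each sample passes it along a private path of length $N\asymp\sqrt\kappa$ to one of $M$ outputs. The next layer opens when a majority of the outputs are active.

A path can amplify its signal by a factor of order $N$, while averaging $M$ orthogonal outputs shrinks it by $\sqrt M$. The signal strength is therefore
$$s=\min\{1,N/\sqrt M\}.$$
We take $M=n$ for Theorem 2, which explains the threshold $n=\kappa$. We take $M=1$ for Theorem 3. There one completed path suffices, but a method with short inner loops advances all $n$ paths at nearly the same pace.

Formally, fix integers $N,J\ge1$ and $M\in\{1,n\}$. Put $l(i)=i$ if $M=n$, and $l(i)=1$ if $M=1$. Let $b=s\sqrt M/N\le1$. The variables are
$$x=(x^0,\dots,x^M)\in(\mathbb R^d)^{M+1},\qquad y=(y',y'')\in(\mathbb R^d)^2,\qquad z=(x,y).$$
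The *hidden vectors* $\mathbf u_j,\mathbf v_{j,l},\mathbf w_{i,j,k}$, for $j\le J$, $l\le M$, $i\le n$ and $k\le N$, form an orthonormal family in $\mathbb R^d$. They define the model coordinates
$$u_j=\langle\mathbf u_j,x^0\rangle,\qquad \zeta_{j,l}=\sqrt M\langle\mathbf v_{j,l},x^l\rangle .$$
For sample $i$, they define the path coordinates and links
$$p_{j,k}=\frac{\langle\mathbf w_{i,j,k},y'\rangle}{\sqrt N}\ \ (1\le k\le N),\qquad p_{j,N+1}=\frac{\langle\mathbf v_{j,l(i)},y''\rangle}N,$$
$$\lambda_{j,0}=u_j-p_{j,1},\qquad \lambda_{j,k}=\sqrt N\,(p_{j,k}-p_{j,k+1})\ \ (1\le k\le N).$$
Let $\mathsf P$ be the positive definite matrix of the form
$$p^\top\mathsf Pp=p_1^2+N\sum_{k=1}^N(p_k-p_{k+1})^2+\frac1N\sum_{k=1}^Np_k^2+p_{N+1}^2,$$
and let $\alpha=(\mathsf P^{-1})_{1,1}$.

Fix two smooth nondecreasing functions. The first, $\sigma$, equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The second, $\chi\ge0$, has a compactly supported derivative, with $\chi'\ge50$ on $[-2,48]$. For a width $\tau\ge0$, set
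$$\phi_\tau(t)=\tfrac12(t-\tau)_+^2+\tfrac12(-t-\tau)_+^2,\qquad \Gamma_0=1,\qquad \Gamma_j=\sigma\Big(\frac4M\sum_{l}\sigma(\zeta_{j,l}-\tau)-2\Big).$$
Note that $\phi_0(t)=t^2/2$, and that $\phi_\tau$ vanishes on $[-\tau,\tau]$. Define
$$\begin{aligned}
Q_i(z)&=\frac s2\|x\|^2+(\|x\|-\varrho)_+^2-b\langle x^{l(i)},y''\rangle-\frac{\|y\|^2}{2N^2},\\
\Psi_i(z,\tau)&=\sum_{j=1}^J\Big[(1-\alpha)\phi_\tau(u_j)-\sum_{k=0}^N\phi_\tau(\lambda_{j,k})-s\,\Gamma_{j-1}\chi(u_j)\Big],\\
f_i(z)&=Q_i(z)+\Psi_i\big(z,\theta r(z)\big),\qquad r(z)=\sqrt{1+\|z\|^2}.
\end{aligned}\tag4$$
Take $g=0$, and let each $h_i$ be the indicator of the centered ball $\mathcal Y$ of radius $R_0=4\varrho N^2$. All starting points are zero.

**Proposition 4.** *There are absolute constants $C_0,C_1,C_2\ge1$ with the following property. Let $\varrho=4C_1\sqrt J$, and let $\theta\in(0,1]$ be small enough in terms of $N,J,M$ only. Then, for every $d$ and every choice of hidden vectors:*

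1. *Each $f_i$ is $C_0$-smooth and $\frac1{2N^2}$-strongly concave in $y$.*
2. *We have $\Phi(0)-\inf\Phi\le C_2sJ$.*
3. *If $\|\nabla\Phi(x)\|\le s/4$, then $\|x\|\le\varrho$, and $\zeta_{J,l}\ge1$ for at least $3M/4$ indices $l$.*

After rescaling, there are $J\asymp sL\Delta\epsilon^{-2}$ layers. Appendix G shows that passing them costs order $nNJ$ queries in the setting of either theorem.

## VI. Conclusion

With one adversary per sample, sampling saves a factor $\sqrt{n/\kappa}$ over full-batch training when $n\ge\kappa$, and nothing when $n\le\kappa$, up to logarithms. Under uniform sampling or shuffling, the saving requires about $\sqrt\kappa$ gradients on each drawn sample. Storing the adversarial examples between visits cannot replace this work. These are worst-case statements, and the data sets used in practice may be easier. Whether the logarithmic factors in Theorem 1 can be removed remains open.

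## Appendix A. Proof of Proposition 1

Write $y=y_i^*(x)$ and $y'=y_i^*(x')$. Strong concavity and then smoothness give
$$\begin{aligned}
\Phi_i(x')&\ge f_i(x',y)-h_i(y)+\tfrac\mu2\|y'-y\|^2\\
&\ge\Phi_i(x)+\langle\nabla\Phi_i(x),x'-x\rangle-\tfrac L2\|x'-x\|^2+\tfrac\mu2\|y'-y\|^2 .
\end{aligned}$$
This proves the convexity claim. Adding the same inequality with $x$ and $x'$ exchanged yields
$$\mu\|y'-y\|^2\le\langle\nabla\Phi_i(x')-\nabla\Phi_i(x),x'-x\rangle+L\|x'-x\|^2 .$$
Substituting this into $\|\nabla\Phi_i(x')-\nabla\Phi_i(x)\|^2\le L^2\|x'-x\|^2+L^2\|y'-y\|^2$ proves (1). ∎

## Appendix B. Proof of Lemma 1

Let $\mathcal E_k=(\psi-h)(y^*)-(\psi-h)(y^k)$. The first step of (2) maximizes a quadratic model of $\psi-h$. Comparing the values of that model at $y^0$ and $y^*$ gives
$$\mathcal E_0\le\tfrac\ell2\|y^{\rm in}-y^*\|^2+\nu\|y^0-y^*\|\le\tfrac\ell2R^2+\nu R .$$
Hence $\sqrt{2\mathcal E_0}\le\sqrt\ell R+\nu/\sqrt\ell$.

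Put $\rho=1-q^{-1/2}$. For exact proximal mappings and gradient errors at most $\nu$, [19, Proposition 4] states that
$$\mathcal E_k\le\rho^k\Big(\sqrt{2\mathcal E_0}+\sqrt{2/\mu}\,\sum_{j=1}^k\nu\rho^{-j/2}\Big)^2 .$$
We have $\frac\mu2\|y^k-y^*\|^2\le\mathcal E_k$ and $\sum_{j\ge0}\rho^{j/2}\le2\sqrt q$. Therefore
$$\|y^k-y^*\|\le\sqrt{2q}\,R\rho^{k/2}+\sqrt{2/(\mu\ell)}\,\nu+4\sqrt q\,\nu/\mu ,$$
which implies the claim. ∎

## Appendix C. Proof of Proposition 2

**Step 1: approximating the proximal point.** Give $y=(y_1,\dots,y_n)$ the inner product $\frac1n\sum_i\langle y_i,\bar y_i\rangle$. Then $f=\frac1n\sum_if_i(x,y_i)$ is $L$-smooth and $\mu$-strongly concave in $y$, and one gradient costs $n$ queries. The function $h=\frac1n\sum_ih_i(y_i)$ has a domain of diameter at most $R$, and its proximal mapping acts blockwise. Define
$$\psi(y)=\min_x\ \{f(x,y)+L\|x-c\|^2+g(x)\}.$$
The smooth part of this minimization is $L$-strongly convex and $3L$-smooth, so its minimizer $x(y)$ is $1$-Lipschitz. Thus $\psi$ is $\mu$-strongly concave and $2L$-smooth, with $\nabla\psi(y)=\nabla_2f(x(y),y)$.

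Let $\bar y$ maximize $\psi-h$. By strong convexity-concavity, $\bar x=x(\bar y)$ minimizes $F_c=F+L\|\cdot-c\|^2$. In particular, $\|\bar x-c\|^2\le\Delta/L$.

Run (2) on $\psi-h$ with $\ell=2L$. Every point $y$ where a gradient is needed lies within $2R$ of $\bar y$, so $\|c-x(y)\|\le\sqrt{\Delta/L}+2R$. Proximal gradient descent from $c$ with stepsize $1/(3L)$ contracts the distance to $x(y)$ by $2/3$ per step. Logarithmically many such steps give $\nabla\psi(y)$ to any accuracy of the form $\epsilon/\mathrm{poly}(\kappa)$. By Lemma 1 and one last minimization in $x$, we obtain with $\widetilde{\mathcal O}(n\sqrt\kappa)$ queries a point $\widetilde x$ with
$$\|\widetilde x-\bar x\|\le\epsilon/(128\kappa L).$$

**Step 2: obtaining a small subgradient.** The function $\varphi=\Phi+L\|\cdot-c\|^2$ is convex and $\ell'$-smooth, with $\ell'=4\kappa L$. Evaluate $D(\widetilde x)$ with accuracy $\delta'=\epsilon/24$, and set
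$$c^+=\mathrm{prox}_{g/\ell'}\Big(\widetilde x-\big[D(\widetilde x)+2L(\widetilde x-c)\big]/\ell'\Big).$$
The exact proximal gradient map is nonexpansive and fixes $\bar x$. Hence $\|c^+-\widetilde x\|\le2\|\widetilde x-\bar x\|+\delta'/\ell'$. The optimality condition of the proximal step gives
$$\operatorname{dist}(\mathbf 0,\partial F_c(c^+))\le2\ell'\|c^+-\widetilde x\|+\delta'\le4\ell'\|\widetilde x-\bar x\|+3\delta'\le\epsilon/4 .$$

**Step 3: the two cases.** Put $\rho=\|c^+-c\|$. The last bound and the convexity of $F_c$ imply
$$\operatorname{dist}(\mathbf 0,\partial F(c^+))\le2L\rho+\epsilon/4,\qquad F(c)\ge F(c^+)+L\rho^2-\epsilon\rho/4 .$$
If $\rho\le3\epsilon/(8L)$, then (a) holds. Otherwise $\epsilon<8L\rho/3$, and so
$$F(c)-F(c^+)\ge L\rho^2/3\ge3\epsilon^2/(64L).$$
In that case $\rho^2\le3\Delta/L$. Both $\epsilon$ and $\operatorname{dist}(\mathbf 0,\partial F(c^+))$ are at most $8L\rho/3\le\sqrt{22L\Delta}$, which proves (b). ∎

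## Appendix D. Proof of Proposition 3

Since $n\ge\kappa$, we have $\eta\kappa L\le1/48$. Write
$$w_t=v_t+\xi_t,\qquad d_i=D_i(x_{t+1})-D_i(x_t),\qquad \bar d=\frac1n\sum_id_i,\qquad V=\frac1n\sum_i\|d_i\|^2 .$$
These quantities are determined by the history up to $(x_t,v_t)$.

**Objective.** Convexity of $g$ and $2\kappa L$-smoothness of $\Phi$ give
$$\begin{aligned}
F(x_{t+1})&\le F(x_t)-\eta\|G_t\|^2+\eta\langle v_t-\nabla\Phi(x_t),G_t\rangle+\kappa L\eta^2\|G_t\|^2\\
&\le F(x_t)-\tfrac\eta2\|G_t\|^2+2\eta\|e_t\|^2+2\eta\delta^2 .
\end{aligned}\tag5$$

**Estimator error.** Either $e_{t+1}=0$, or $e_{t+1}=e_t+d_i-\bar d$ for a uniform index $i$. Therefore
$$\mathbb E_t\|e_{t+1}\|^2\le(1-1/n)\|e_t\|^2+V.\tag6$$

**Residual.** Monotonicity of $\partial g$ gives $\langle G_t-w_t,G_t\rangle\le0$, so $\|G_t\|\le\|w_t\|$. Moreover, $w_{t+1}=G_t+(v_{t+1}-v_t)$. The increment $v_{t+1}-v_t$ equals $\bar d-e_t$ with probability $1/n$, and $d_i$ otherwise. Its mean is $\bar d-e_t/n$, and its second moment is at most $2V+2\|e_t\|^2/n$. Thus
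$$\mathbb E_t\|w_{t+1}\|^2\le\|w_t\|^2+2\langle G_t,\bar d\rangle+\tfrac1n\|G_t\|^2+\tfrac3n\|e_t\|^2+2V.$$
Define $d_i^*,\bar d^*,V^*$ in the same way with $\nabla\Phi_i$ in place of $D_i$. Averaging (1) yields
$$\langle G_t,\bar d^*\rangle\le2\eta L\|G_t\|^2-V^*/(\eta\kappa L).$$
Since $\|d_i-d_i^*\|\le2\delta$, we have $V^*\ge V/2-4\delta^2$ and
$$2\langle G_t,\bar d-\bar d^*\rangle\le2\eta L\|G_t\|^2+2\delta^2/(\eta L).$$
Combining these bounds and using $2V\le V/(2\eta\kappa L)$, we obtain
$$\mathbb E_t\|w_{t+1}\|^2\le\|w_t\|^2+\Big(6\eta L+\frac1n\Big)\|G_t\|^2+\frac3n\|e_t\|^2-\frac V{2\eta\kappa L}+\frac{10\delta^2}{\eta L}.\tag7$$

Let $B=1/(288L)=8\eta^2n\kappa L$. Add (5), $4\eta n$ times (6), and $B$ times (7). The terms in $V$ cancel. Since $B/n\le\eta/6$ and $6B\eta L=\eta/48$, the remaining coefficients are bounded as follows.

- For $\|G_t\|^2$: $\ -\frac\eta2+\frac\eta{48}+\frac\eta6\le-\frac\eta4$.
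- For $\|e_t\|^2$: $\ 2\eta-4\eta+\frac\eta2\le-\eta$.
- For $\delta^2$: $\ 2\eta+80\eta n\kappa\le82\eta n\kappa$.

This proves (3). ∎

## Appendix E. Proof of Theorem 1

Case (b) of Proposition 2 can occur at most $22L\Delta\epsilon^{-2}$ times in a row. This proves the first claim.

For the second claim, we may assume that the initialization ends in case (b). Then $e_0=0$ and
$$\|v_0+\xi_0\|\le\sqrt{22L\Delta}+\delta\le\tfrac{36}{35}\sqrt{22L\Delta},$$
so $H_0\le2\Delta$. The vector $\nabla\Phi(x_{t+1})+G_t-v_t$ belongs to $\partial F(x_{t+1})$. Its norm is at most $(1+2\eta\kappa L)\|G_t\|+\|e_t\|+\delta$. By Cauchy–Schwarz,
$$\operatorname{dist}(\mathbf 0,\partial F(x_{t+1}))^2\le7\Big(\tfrac14\|G_t\|^2+\|e_t\|^2+\delta^2\Big).$$
Summing (3) and using $H_T\ge0$ gives
$$\mathbb E\operatorname{dist}(\mathbf 0,\partial F(\widehat x))^2\le7\Big(\frac{2\Delta}{\eta T}+83n\kappa\delta^2\Big)\le\epsilon^2 .$$
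An iteration evaluates at most three of the maps $D_i$ in expectation. After the initialization, the expected cost is therefore at most $(n+3T)(k_\delta+2)$, where $T=\lceil1344\sqrt{n\kappa}\,L\Delta\epsilon^{-2}\rceil$. ∎

## Appendix F. Proof of Proposition 4

Let $f_i^0=Q_i+\Psi_i(\cdot,0)$, and let $\Phi^0$ be the corresponding envelope over $\mathcal Y$. We compute $\Phi^0$ exactly and treat $f_i$ as a perturbation of $f_i^0$.

**Step 1: the path.** Put $a=(\mathsf P^{-1})_{1,N+1}$ and $\beta=(\mathsf P^{-1})_{N+1,N+1}$. Since $p^\top\mathsf Pp\ge p_1^2+p_{N+1}^2$, we have $\alpha,\beta\in(0,1]$.

Let $p$ be the first column of $\mathsf P^{-1}$. It is nonnegative, because $\mathsf P$ is positive definite with nonpositive off-diagonal entries. Summing rows $k+1,\dots,N+1$ of the linear system for $p$ gives
$$N(p_k-p_{k+1})=p_{N+1}+\frac1N\sum_{k<k'\le N}p_{k'} .$$
So $p$ is nonincreasing and $p_k\le(1+2/N)p_{k+1}$. Hence $a\le p_k\le e^2a$ for all $k$. Summing all rows gives $p_1+\frac1N\sum_{k\le N}p_k+p_{N+1}=1$. Therefore
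$$1/16\le a\le1/3 .\tag8$$

**Step 2: smoothness and concavity.** Fix $\tau\ge0$. The function $\phi_\tau$ is convex and $1$-smooth, and $\sum_{j,k}\lambda_{j,k}^2\le4\|z\|^2$.

The map $x\mapsto\frac1M\sum_l\sigma(\zeta_{j,l}-\tau)$ has gradient bounded by $\sup|\sigma'|$ and Hessian bounded by $\sup|\sigma''|$. For different $j$, the terms $\Gamma_{j-1}\chi(u_j)$ depend on orthogonal coordinates. Their sum therefore has Hessian bounded by an absolute constant, and gradient bounded by $C_1\sqrt J$ for an absolute constant $C_1\ge1$. It follows that $Q_i+\Psi_i(\cdot,\tau)$ is $(C_0-1)$-smooth for an absolute constant $C_0$, and is $N^{-2}$-strongly concave in $y$.

The joint gradient of $\Psi_i$ in $(z,\tau)$ is $\Lambda$-Lipschitz, for some $\Lambda$ depending only on $N$ and $J$. Also $\partial_\tau\Psi_i(0,0)=0$. Thus $A(z)=\partial_\tau\Psi_i(z,\theta r(z))$ is $2\Lambda$-Lipschitz, and $|A(z)|\le2\Lambda r(z)$. Since $\|\nabla r\|\le1$ and $\|\nabla^2r\|\le1/r$, the field $A\nabla r$ is $4\Lambda$-Lipschitz. Now
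$$\nabla f_i(z)=\nabla Q_i(z)+\nabla_z\Psi_i(z,\theta r(z))+\theta A(z)\nabla r(z).$$
Given $z,z'$, take $\tau=\theta r(z)$. The increment $\nabla f_i(z')-\nabla f_i(z)$ differs from the corresponding increment for $Q_i+\Psi_i(\cdot,\tau)$ by at most $5\Lambda\theta\|z'-z\|$. Item 1 follows when $5\Lambda\theta\le1/(2N^2)$.

The same formula gives $\|\nabla f_i(z)-\nabla f_i^0(z)\|\le3\Lambda\theta r(z)$. By strong concavity, the maximizers of $f_i(x,\cdot)$ and $f_i^0(x,\cdot)$ over $\mathcal Y$ differ by at most $3\Lambda\theta N^2(1+\|x\|+R_0)$. For small enough $\theta$, we conclude that for all $x$,
$$\|\nabla\Phi(x)-\nabla\Phi^0(x)\|\le3\Lambda\theta(1+C_0N^2)(1+\|x\|+R_0)\le\frac{s(1+\|x\|)}{8\varrho}.\tag9$$

**Step 3: eliminating the adversaries.** Expanding the squares gives
$$f_i^0=\frac s2\|x\|^2+(\|x\|-\varrho)_+^2-\sum_j\Big[\frac\alpha2u_j^2+s\Gamma_{j-1}\chi(u_j)\Big]+\langle\mathsf C_ix,y\rangle-\frac12\langle y,\mathsf A_iy\rangle ,\tag{10}$$
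where $\|\mathsf C_i\|\le1$ and $\mathsf A_i\succeq N^{-2}I$. For $\|x\|\le4\varrho$, the unconstrained maximizer lies in $\mathcal Y$.

On the path of layer $j$, the last two terms of (10) equal $u_jp_1-s\zeta_{j,l(i)}p_{N+1}-\frac12p^\top\mathsf Pp$. Their maximum is
$$\tfrac12\big(\alpha u_j^2-2as\,u_j\zeta_{j,l(i)}+\beta s^2\zeta_{j,l(i)}^2\big).$$
Let $x^l_\perp$ be the part of $x^l$ orthogonal to $\mathbf v_{1,l},\dots,\mathbf v_{J,l}$. The remaining directions of $y$ contribute $\frac12s^2M\|x_\perp^{l(i)}\|^2$. Put $\bar\zeta_j=\frac1M\sum_l\zeta_{j,l}$. Averaging over $i$ shows that, for $\|x\|\le4\varrho$,
$$\begin{aligned}
\Phi^0(x)=(\|x\|-\varrho)_+^2+s\Big[&\frac12\|x\|^2+\frac s2\sum_{l=1}^M\|x^l_\perp\|^2\\
&+\sum_j\Big(\frac{\beta s}{2M}\sum_l\zeta_{j,l}^2-a\,u_j\bar\zeta_j-\Gamma_{j-1}\chi(u_j)\Big)\Big].
\end{aligned}\tag{11}$$

**Step 4: confinement and initial gap.** We have $2\sum_j|u_j\bar\zeta_j|\le\|x\|^2$. For $\varrho\le\|x\|\le4\varrho$, equations (8) and (11) give
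$$\langle\nabla\Phi^0(x),x\rangle\ge s\big(\tfrac23\|x\|^2-\tfrac\varrho4\|x\|\big)\ge\tfrac s3\|x\|^2 .$$
For $\|x\|\ge4\varrho$, use (10) instead. At the maximizer, $\langle\mathsf C_ix,y\rangle\ge0$, because $y=0$ is feasible. Hence
$$\langle\nabla\Phi^0(x),x\rangle\ge\big(\tfrac32-1-\tfrac1{16}\big)\|x\|^2\ge\tfrac s3\|x\|^2 .$$
By (9) and $\varrho\ge4$, it follows that $\langle\nabla\Phi(x),x\rangle\ge s\|x\|^2/4$ whenever $\|x\|\ge\varrho$. So the ball $\|x\|\le\varrho$ contains a minimizer of $\Phi$ and every point with $\|\nabla\Phi\|\le s/4$.

On this ball, (9) is at most $s/4$, and (11) gives $\Phi^0\ge-sJ\sup\chi$. Since $\Phi^0(0)\le0$,
$$\Phi(0)-\inf\Phi\le sJ\sup\chi+s\varrho/4\le C_2sJ .$$
This proves item 2.

**Step 5: a small gradient opens every layer.** Suppose $\|\nabla\Phi(x)\|\le s/4$. Then $\|x\|\le\varrho$ and $\|\nabla\Phi^0(x)\|\le s/2$. Below, the gates $\Gamma_j$ are evaluated at $\tau=0$.

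Let $\omega=1+\beta s\in[1,2]$. Let $\rho_{j,l}$ be $\sqrt M/s$ times the derivative of $\Phi^0$ along $\mathbf v_{j,l}$ in block $x^l$. Then $\frac1M\sum_l\rho_{j,l}^2\le1/4$. Differentiate (11), noting that $\Gamma_j$ is nondecreasing in each $\zeta_{j,l}$ and that $\chi\ge0$. This gives
$$\omega\zeta_{j,l}\ge au_j+\rho_{j,l},\qquad u_j\ge a\bar\zeta_j+\Gamma_{j-1}\chi'(u_j)-\tfrac12 .\tag{12}$$
Assume inductively that $\Gamma_{j-1}=1$. Averaging the first inequality gives $\omega\bar\zeta_j\ge au_j-\frac12$. The second then yields
$$(1-a^2/\omega)\,u_j\ge\chi'(u_j)-1 .$$
The coefficient on the left lies in $[8/9,1]$, so $u_j\ge-9/8$. The range $[-2,48]$ is excluded by $\chi'\ge50$. Thus $u_j>48$, and $au_j>3$ by (8).

At least $3M/4$ indices $l$ satisfy $\rho_{j,l}\ge-1$. For these indices, (12) gives $\zeta_{j,l}\ge1$. Hence $\Gamma_j=1$, and the induction continues up to $j=J$. This proves item 3. ∎

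## Appendix G. Proofs of Theorems 2 and 3

### A. A simulated run

Draw the $W=J(1+M+nN)$ hidden vectors as a uniformly random orthonormal family, independently of the algorithm's randomness. We simulate the algorithm in stages $j=1,\dots,J$.

At the start of stage $j$, reveal $\mathbf u_j$ and all vectors of earlier layers. Consider the $k$-th query to sample $i$ in this stage. After the query point is chosen, reveal $\mathbf w_{i,j,k}$ if $k\le N$, or $\mathbf v_{j,l(i)}$ if $k=N+1$. Answer the query using (4), with two groups of terms deleted from $\Psi_i$:

- the summands with index larger than $j$;
- the link terms $\phi_\tau(\lambda_{j,k'})$ with $k'\ge k$.

The answer depends only on revealed vectors. The stage ends as soon as more than $M/2$ of the vectors $\mathbf v_{j,l}$ have been revealed. The simulation stops when stage $J$ ends.

**Lemma 2.** *Suppose the algorithm makes at most $Q$ queries and $d$ is sufficiently large. Outside an event of probability at most $1/16$, the following holds. If the simulated algorithm halts before stage $J$ ends, then its output $\widehat x$ on the true instance satisfies $\|\nabla\Phi(\widehat x)\|>s/4$.*

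*Proof.* Fix the algorithm's randomness and put $\theta'=\theta/(2\varrho\sqrt M)$. Treat a simulated output $\widehat x$ as one more query point $(\widehat x,0)$.

Each simulated query, and the label of each vector to be revealed, is a function of the vectors already revealed. Conditional on those vectors, every unrevealed vector is uniform on the unit sphere of their orthogonal complement. This complement has dimension at least $d-W$. By Markov's inequality and a union bound, the following event has probability at least $1-(Q+1)W/(\theta'^2(d-W))$:

> At every query point $z$, each vector unrevealed when $z$ is chosen has inner product at most $\theta'\|z\|$, in absolute value, with every block of $z$.

Choose $d$ so that this probability is at least $15/16$, and work on this event.

Consider a query in stage $j$. Each deleted link, and each $u_{j'}$ with $j'>j$, involves only vectors unrevealed when the query was chosen. Its absolute value is therefore less than $\tau=\theta r(z)$. For every $j'\ge j$, at least half of the vectors $\mathbf v_{j',l}$ are unrevealed, and for these $\zeta_{j',l}<\tau$. Hence $\Gamma_{j'}$ vanishes near $z$. All deleted terms thus vanish in a neighborhood of $z$, and the simulated answer is the true answer. By induction, the two runs agree.

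Suppose they halt before stage $J$ ends. Then at least half of the vectors $\mathbf v_{J,l}$ are unrevealed. If $\|\widehat x\|\le\varrho$, the corresponding coordinates satisfy $\zeta_{J,l}\le\sqrt M\theta'\varrho<1$. Whether or not $\|\widehat x\|\le\varrho$, item 3 of Proposition 4 then gives $\|\nabla\Phi(\widehat x)\|>s/4$. ∎

### B. Rescaling

Choose
$$N=\Big\lfloor\sqrt{\kappa/(2C_0)}\Big\rfloor,\qquad J=\Big\lfloor\frac{sL\Delta}{16C_0C_2\epsilon^2}\Big\rfloor,\qquad \nu=\frac{4C_0\epsilon}{Ls}.$$
Replace $f_i(z)$ by $(L\nu^2/C_0)f_i(z/\nu)$ and $\mathcal Y$ by $\nu\mathcal Y$. The hypotheses of each theorem ensure $N,J\ge1$ when $C$ is large.

By Proposition 4, the new functions are $L$-smooth and $\mu$-strongly concave, and the initial gap is at most $\Delta$. The gradient threshold $s/4$ becomes $\epsilon$. The dual diameter is
$$8\nu\varrho N^2=\mathcal O\big(\kappa\sqrt{\Delta/(Ls)}\big)=\mathcal O\big(\kappa n^{1/4}\sqrt{\Delta/L}\big).$$
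It remains to bound the durations of the stages. Each probability bound below is an average over the hidden vectors, so it also holds for some fixed choice of them.

### C. Proof of Theorem 2

Take $M=n$, so that $s\asymp\min\{1,\sqrt{\kappa/n}\}$. To finish a stage, the algorithm must query more than $n/2$ samples at least $N+1$ times each. Stage $J$ therefore cannot end within
$$\tfrac12JnN\asymp s\,n\sqrt\kappa\,L\Delta\epsilon^{-2}\asymp\min\{n\sqrt\kappa,\sqrt n\,\kappa\}L\Delta\epsilon^{-2}$$
queries. Lemma 2 completes the proof. ∎

### D. Proof of Theorem 3

Take $M=1$, so that $s=1$. A stage ends when some sample has received $N+1$ queries in it. Choose $c$ so small that $N/K\ge3\log(32n)$. To define all the durations, continue the simulation after the algorithm halts, using dummy queries that obey the same sampling rule.

*Shuffling.* Each sample receives $K$ queries per epoch. A stage therefore contains at least $N/K-2$ complete epochs, and so at least $n(N-2K)\ge nN/2$ queries.

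*Uniform sampling.* Put $q=(N+1)/K-1$. Then
$$q\ge\max\{8,\ 2\log(32n),\ N/(2K)\}.$$
Fix a stage. Let $t_0$ be the round in which the previous stage ends, with $t_0=0$ for the first stage. Let $t_1$ be the round in which this stage ends. The sample that finishes the stage receives at most $K$ queries in round $t_0$. It thus appears in at least $q$ of the rounds $t_0+1,\dots,t_1$.

For a fixed sample, let $X_t$ count its appearances in rounds $t_0+1,\dots,t$. Let $B_t$ be the total batch size of those rounds. Given the past, the sample belongs to a batch of size $k$ with probability $k/n$. Hence $\exp(X_t-(e-1)B_t/n)$ is a nonnegative supermartingale that starts at $1$. By Ville's inequality,
$$\Pr\big[\exists t:\ X_t\ge q,\ B_t\le nq/4\big]\le e^{-q+(e-1)q/4}\le e^{-q/2}\le\frac1{32n}.$$
A union bound over the samples gives $B_{t_1}>nq/4$ with probability at least $31/32$. In that case, the rounds strictly between $t_0$ and $t_1$ have total batch size at least $nq/4-n\ge nq/8$. The stage then contains at least $Knq/8\ge nN/16$ queries.

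The expected number of stages shorter than $nN/16$ is thus at most $J/32$. With probability at least $15/16$, fewer than $J/2$ stages are this short. On that event, stage $J$ does not end within
$$JnN/32\asymp n\sqrt\kappa\,L\Delta\epsilon^{-2}$$
queries. Together with Lemma 2, this bounds the success probability by $1/16+1/16=1/8$. ∎

## Appendix H. Derivation of the Complexities in Table I

The table keeps only the dependence on $n$ and $\kappa$ in the leading term. It ignores differences in the assumptions on regularizers and initialization.

**Full-batch methods.** In the averaged inner product of Appendix C, problem (P) has condition number $\kappa$, and one gradient costs $n$ queries. The first two rows are the cited rates multiplied by $n$.

**Shared-adversary methods.** Regard $(y_1,\dots,y_n)$ as one variable with the Euclidean norm. The components are $L$-smooth, but their average is only $(\mu/n)$-strongly concave. Substituting $n\kappa$ for $\kappa$ in $\min\{\sqrt n\,\kappa,n^{3/4}\sqrt\kappa\}$ gives $n^{5/4}\sqrt\kappa$.

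**Finite-sum minimization with inner solves.** We credit these methods with an exact gradient of $\Phi_i$ for $\widetilde{\mathcal O}(\sqrt\kappa)$ queries. Each $\Phi_i$ is $2\kappa L$-smooth, so the bounds stated in terms of $\Delta$ in [14], [15] give $\sqrt n\,\kappa\cdot\sqrt\kappa$. The method of [17] exploits weak convexity and gives $(n+\sqrt{n\kappa})\sqrt\kappa$, which is never below the full-batch rate.

**Lower bounds.** Adding a decoupled concave quadratic to the instances of [13] gives the $\sqrt n$ bound. Taking all samples equal to an instance of [8], [9] gives the $\sqrt\kappa$ bound, for the algorithm classes considered there.
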